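# Higher order kernel density estimates that are nonnegative with high probability: sharp rates under Lipschitz conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegative kernels limit the rate of convergence of the Rosenblatt–Parzen estimator, and higher order kernels are expected to produce negative estimates. We determine how accurate the unmodified estimator can be when the probability that it is negative anywhere may not exceed $\eta\le 1/3$. We consider densities on $\mathbb R^d$ with Lipschitz smoothness $\beta>2$ whose values and local Lipschitz constants are $O(|x|^{-d-\gamma})$. For these we find the exact order of the minimax integrated mean squared error over all nonrandom kernels, uniformly in $\eta$. With $\eta\to0$, the rate of nonnegative kernels can be improved if and only if $\gamma>d$, and the unconstrained rate is attainable if and only if $\gamma>d(2+d/\beta)$. For univariate densities of the same smoothness with a given bounded support, the rate $n^{-4/5}$ can be improved if and only if $\log(1/\eta)=o(n^{2/5})$. We also show that certain fixed higher order kernels of Mynbaev and Martins-Filho (2010) give everywhere positive estimates of finite normal mixtures, almost surely for large $n$, at bandwidths of the optimal order. Finally, we answer their two questions on nonnegative kernels.

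**Keywords:** bias reduction; higher order kernels; Lipschitz conditions; minimax rates; nonnegativity

**AMS Classification codes:** 62G07, 62G20

## 1. Introduction

Let $X_1,\dots,X_n$ be independent copies of a random vector $X$ with density $f$ on $\mathbb R^d$. By a kernel we mean a bounded, integrable Borel function $K$ with $\int K=1$. The Rosenblatt–Parzen estimator is
$$\hat f_K(x)=\frac1n\sum_{j=1}^nK(x-X_j).\tag{1}$$
The kernel is nonrandom, but it may depend on $n$ in any way. The usual choice is a dilation $K_h(x)=h^{-d}K(x/h)$ of a fixed kernel. We write $\mathrm{IMSE}(K,f)=E\|\hat f_K-f\|_2^2$ and
$$\pi_n(K,f)=P\big(\hat f_K<0\text{ on a set of positive Lebesgue measure}\big).$$
Since $\int\hat f_K=1$, this is the probability that the estimate fails to be a density.

For $d=1$, nonnegative kernels cannot improve on the IMSE rate $n^{-4/5}$ (Rosenblatt 1971; Terrell and Scott 1980). The literature has therefore obtained nonnegativity at faster rates by leaving the class (1). Terrell and Scott (1980) and Jones, Linton, and Nielsen (1995) use multiplicative corrections. Abramson (1982) and Giné and Sang (2010) use variable bandwidths. Gajek (1986), Hall and Murison (1993) and Glad, Hjort, and Ushakov (2003) repair the estimate after it is computed, which remains the standard remedy (see Tenkorang, Ohene-Obeng, and Su 2025). These methods can be very accurate. They are nonlinear, however, and so lose the exact bias and variance formulas of (1).

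Mynbaev and Martins-Filho (2010), henceforth MM, sought bias reduction and nonnegativity within the class (1). From a seed kernel they built kernels $M_k$ whose bias is an average of differences of order $2k$. They observed numerically that the Cauchy seed makes $M_k$ positive, found that it does not deliver the bias reduction, and asked for other seeds. They also exhibited a sample for which a signed kernel $M_3$ gave a positive estimate while a conventional kernel of the same order did not.

That example suggests constraining the sign of the *estimate* rather than the sign of the *kernel*. We obtain four results.

(a) For densities of smoothness $\beta>2$ whose values and local Lipschitz constants obey a polynomial tail bound, we find the exact order of the minimax IMSE over all kernels with $\pi_n\le\eta$, for every $\eta\in[0,1/3]$ and every dimension (Theorem 3). This is our main result. When $d=1$ and $\eta\to0$, the rate $n^{-4/5}$ can be beaten exactly when the tail bound is lighter than that of the Cauchy density. Nonnegativity costs nothing in rate exactly when the tail index exceeds $2+1/\beta$.

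(b) We solve the same problem for univariate densities with bounded support (Theorem 4). There the rate $n^{-4/5}$ is forced only if $\log(1/\eta)$ is at least of order $n^{2/5}$.

(c) For $d=1$, suitable seeds with polynomial tails make the estimator of MM itself everywhere positive for large $n$. This requires a relative Lipschitz condition on $f$, enough moments, and a bandwidth that is not too small. For power-law tails we find the limiting probability of nonnegativity (Theorem 2).

(d) We prove that the Cauchy seed gives $M_k>0$ for all $k$, and we give other seeds with $M_k\ge0$ (Theorem 1).

The mechanism behind (a) and (c) is that the bulk of the sample, acting through a thin positive tail of the kernel, covers the negative lobes around isolated observations. Hall (1987) studied a related interplay between kernel tails and extreme observations for nonnegative kernels and Kullback–Leibler loss. We are not aware of earlier bounds on the risk under a constraint on $\pi_n$.

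Section 2 introduces the smoothness conditions and the kernels. Section 3 contains the asymptotic results, Section 4 gives examples, and Section 5 concludes.

## 2. Lipschitz conditions and associated kernels

### 2.1. *Lipschitz conditions*

Put $\langle x\rangle=1+|x|$ and $B_r=\{x:|x|\le r\}$. As in MM, smoothness is measured by centred differences:
$$\Delta_t^{2k}f(x)=\sum_{s=-k}^kc_{k,s}f(x+st),\qquad c_{k,s}=(-1)^{k+s}\binom{2k}{k+s}.$$
Fix $2<\beta\le2k$ and $L>0$. For $0<\gamma<\infty$, let $w(x)=\langle x\rangle^{-d-\gamma}$, and let $\mathcal F_\gamma$ be the set of continuous densities such that
$$f(x)\le Lw(x),\qquad|\Delta_t^{2k}f(x)|\le Lw(x)|t|^\beta\qquad(x\in\mathbb R^d,\ |t|\le1).\tag{2}$$
Let $\mathcal F_\infty$ be the set of continuous densities that vanish outside $B_1$ and satisfy (2) with $w\equiv1$. In both cases $w(x+t)/w(x)$ is bounded for bounded $t$. We study
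$$\mathcal E_n(\eta,\gamma)=\inf\Big\{\sup_{f\in\mathcal F_\gamma}\mathrm{IMSE}(K,f):\ K\text{ is a kernel with }\sup_{f\in\mathcal F_\gamma}\pi_n(K,f)\le\eta\Big\}.$$

For fixed kernels and $d=1$ we use a relative condition, modelled on Theorem 1 of MM.

**Condition A.** *The density $f$ is bounded and continuous, and for each $\theta\in(0,1)$ there is $C_\theta$ such that, for all $x$,*
$$f(x+t)\le C_\theta f(x)^{1-\theta}\quad(|t|\le k+1),\qquad|\Delta_t^{2k}f(x)|\le C_\theta f(x)^{1-\theta}t^{2k}\quad(|t|\le1).$$

The first inequality forces $f>0$ everywhere. Since $|\Delta_t^{2k}f(x)|\le t^{2k}\sup_{|v|\le k}|f^{(2k)}(x+v)|$ for $|t|\le1$, Condition A holds for normal and Student densities. It is preserved under finite mixtures.

The letters $C,c$ denote positive constants that may change from line to line. They may depend on $d,k,\beta,\gamma,L$ and, in Theorem 2, on the fixed seed, density and exponents. They never depend on $n$, $\eta$ or the bandwidths. Throughout, $\phi$ is a fixed even $C^\infty$ density that is positive for $|x|<1$ and zero elsewhere.

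### 2.2. *Kernels and their signs*

For a seed $K$, MM define (for $d=1$)
$$M_k(x)=\sum_{s=1}^k\frac{\lambda_{k,s}}{s^d}\Big(K\Big(\frac xs\Big)+K\Big(-\frac xs\Big)\Big),\qquad\lambda_{k,s}=-\frac{c_{k,s}}{c_{k,0}}=\frac{(-1)^{s+1}(k!)^2}{(k+s)!\,(k-s)!}.\tag{3}$$
The same construction appears in proofs of the Jackson–Stechkin inequality (Foucart, Kryakin, and Shadrin 2009). We write $M_{k,h}$ for the dilation of $M_k$. For integrable $K$ and bounded $f$, a change of variables gives
$$M_k*f(x)-f(x)\int K=-\frac1{c_{k,0}}\int K(t)\,\Delta_t^{2k}f(x)\,dt.\tag{4}$$
In particular $\int M_k=\int K$. Parts (a) and (b) below answer the questions in Note 1 and Section 5 of MM.

**Theorem 1.** *Let $d=1$.*

*(a) The Cauchy seed gives $M_k>0$ for every $k$.*

*(b) The seed $|x|/(1+x^2)^2$, and every kernel that is a scale mixture of it, gives $M_k\ge0$ for every $k$.*

*(c) If $k\ge2$ and $\int t^2|K(t)|\,dt<\infty$, then $M_k$ is negative on a set of positive measure.*

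*(d) Suppose that $|t|^{1+\nu}K(t)\to c_K$ as $|t|\to\infty$, where $\nu>2k$ and $(-1)^{k+1}c_K>0$. Then*
$$|t|^{1+\nu}M_k(t)\to A:=2c_K\sum_{s=1}^k\lambda_{k,s}s^\nu>0.$$

*Proof.* A direct computation gives $\prod_{j\le k,\,j\ne s}j^2/(j^2-s^2)=2\lambda_{k,s}$. Hence we have the partial fraction expansion
$$\Pi(x):=\prod_{s=1}^k\frac{s^2}{s^2+x^2}=2\sum_{s=1}^k\lambda_{k,s}\frac{s^2}{s^2+x^2},$$
which also occurs in Biane, Pitman, and Yor (2001). The function $\Pi$ is strictly decreasing in $|x|$.

(a) We have
$$\int_0^\infty\Big(\frac{s^2}{s^2+u^2}-\frac{s^2}{s^2+x^2}\Big)\frac{du}{x^2-u^2}=\frac\pi2\,\frac s{s^2+x^2}.$$
Therefore
$$M_k(x)=\frac2\pi\sum_{s=1}^k\frac{\lambda_{k,s}\,s}{s^2+x^2}=\frac2{\pi^2}\int_0^\infty\frac{\Pi(u)-\Pi(x)}{x^2-u^2}\,du>0.$$

(b) For this seed $M_k(x)=-\Pi'(|x|)/2\ge0$. The map $K\mapsto M_k$ is linear and commutes with dilations.

(c) The operator $\Delta_1^{2k}$ annihilates $x^2$, so $\sum_s\lambda_{k,s}s^2=0$. Thus $\int t^2M_k=0$, while $\int M_k=1$.

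(d) The limit follows from (3). With $p(x)=|x|^\nu$ we have $2\sum_s\lambda_{k,s}s^\nu=-\Delta_1^{2k}p(0)/c_{k,0}$. The number $\Delta_1^{2k}p(0)$ is an average of $p^{(2k)}$, so it is positive. The sign of $c_{k,0}$ is $(-1)^k$. ∎

The optimal kernels in Theorem 3 need negative lobes that are wider and shallower than the central peak. We obtain them by a two-bandwidth form of twicing (cf. Jones and Foster 1993). Let $M_k$ have seed $\phi$, and put $S=M_k*M_k$ and $r=2k+1$. For $0<h\le g\le1$ define
$$N=\phi_h+S_g-\phi_h*S_g.\tag{5}$$

**Lemma 1.** *The function $N$ is an even kernel supported in $B_r$. It satisfies $\|N\|_2^2\le Ch^{-d}$, $\|\nabla N\|_\infty\le Ch^{-d-1}$ and*
$$N\ge-a,\qquad a:=C_0h^2g^{-2-d},$$
*for a constant $C_0$. For $0<\gamma\le\infty$ and $f\in\mathcal F_\gamma$,*
$$|N*f-f|\le Ch^2g^{\beta-2}w,\qquad N^2*f\le Ch^{-d}(f+h^2w),\qquad|\phi_h*f-f|\le Ch^2w.\tag{6}$$

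*Proof.* Since $\phi$ is even, every $u\in C^2$ satisfies
$$|u(x)-\phi_h*u(x)|\le h^2\sup_{|y-x|\le h}\|\nabla^2u(y)\|.\tag{7}$$
Hence $N-\phi_h$ is bounded in absolute value by $C_0h^2g^{-2-d}$, and it vanishes outside $B_{rg}$. This gives $N\ge-a$ and
$$\|N\|_\infty\le Ch^{-d},\qquad\|N\|_1\le C,\qquad\int|t|^2|N(t)|\,dt\le Ch^2.\tag{8}$$
The bound on $\|N\|_2$ follows, and the gradient bound is immediate from (5).

By (2) and (4), $|M_{k,b}*f-f|\le Cb^\beta w$ for $b\le1$. With $b_j=2^{-j}g$, telescoping gives
$$u:=f-S_g*f=\sum_{j\ge0}(M_{k,b_{j+1}}+M_{k,b_j})*(M_{k,b_{j+1}}*f-M_{k,b_j}*f).$$
Differentiating the first factor shows that the derivatives of order $i\le2$ of the $j$th term are bounded by $Cb_j^{\beta-i}w$. As $\beta>2$, it follows that $u\in C^2$ and $\|\nabla^2u\|\le Cg^{\beta-2}w$. Now $f-N*f=u-\phi_h*u$, so (7) gives the first bound in (6).

Taking $g=1$ gives $\|\nabla^2f\|\le Cw$, and hence the third bound. It also gives $f(x+t)+f(x-t)\le2f(x)+C|t|^2w(x)$ for $|t|\le r$. The second bound now follows from (8) and the symmetry of $N$. ∎

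## 3. Asymptotic properties

We shall use the following standard one-sided form of Bernstein's inequality.

**Lemma 2.** *Let $Z_1,\dots,Z_n$ be IID with $Z_1\ge-a$, where $a>0$, and $EZ_1^2\le\sigma^2$. For each $\ell>0$, with probability at least $1-e^{-\ell}$,*
$$\frac1n\sum_{j=1}^nZ_j\ge EZ_1-2\sigma\sqrt{\ell/n}-a\ell/n.$$

*Proof.* For $y\le1$ we have $e^y\le1+y+y^2$. Thus $Ee^{-tZ_1}\le\exp(-tEZ_1+t^2\sigma^2)$ for $0<t\le1/a$. By Markov's inequality, the sample mean is below $EZ_1-t\sigma^2-\ell/(nt)$ with probability at most $e^{-\ell}$. Take $1/t=a+\sigma\sqrt{n/\ell}$. ∎

### 3.1. *A fixed kernel*

In this subsection $d=1$ and $k\ge2$. The seed $K$ is even, Lipschitz continuous and satisfies the assumption of Theorem 1(d). For odd $k$, the Student density with $\nu>2k$ degrees of freedom qualifies. For even $k$ one can take $1+\varepsilon$ times the normal density minus $\varepsilon$ times that Student density, with any $\varepsilon>0$.

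By Theorem 1, the tail constant $A$ and the depth $m=-\min M_k$ are both positive. Let $\hat f_{k,h}$ be the estimator (1) with kernel $M_{k,h}$.

**Theorem 2.** *Let the seed be as above and let $f$ satisfy Condition A.*

*(a) For all $n$ and $0<h\le1$, the IMSE of $\hat f_{k,h}$ is at most $C(h^{4k}+(nh)^{-1})$.*

*(b) Suppose that $E|X|^p<\infty$ for some $p>0$, and that $0<\alpha\le\alpha'<1/(1+\nu)-1/p$. Then almost surely, for all large $n$,*
$$\hat f_{k,h}(x)>0\quad\text{for all }x\in\mathbb R\text{ and all }h\in[n^{-\alpha'},n^{-\alpha}].$$

*(c) Suppose that $|x|^{1+\gamma}f(x)$ has a finite positive limit as $|x|\to\infty$, for some $\gamma>0$. Let $1/n\le h_n\le n^{-\alpha}$ for some $\alpha>0$, and put $y_n=h_n(An/m)^{1/(1+\nu)}$. Then*
$$P\big(\hat f_{k,h_n}\ge0\text{ on }\mathbb R\big)-\exp\{-nP(|X|>y_n)\}\to0.$$

*Proof.* (a) Apply (4) to the seed $K_h$. By Condition A with $\theta=1/2$, the region $|t|\le1$ contributes at most $Ch^{2k}f^{1/2}$ to the bias. By Minkowski's inequality, the region $|t|>1$ contributes a function of $L_2$ norm at most $Ch^\nu\|f\|_2$. The integrated variance is at most $\|M_k\|_2^2/(nh)$.

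Parts (b) and (c) rest on a decomposition. Let $\tau:\mathbb R\to[0,1]$ be Lipschitz, equal to one on $[-k,k]$, and zero for $|v|\ge k+1$. Write $\hat f_{k,h}=U_h+V_h$, where
$$U_h(x)=\frac1n\sum_{j=1}^n(\tau M_{k,h})(x-X_j).$$
We claim that for each $\varepsilon>0$ and all large $n$, with probability at least $1-n^{-2}$, the following hold for all $h\in[1/n,n^{-\alpha}]$:
$$nhV_h(x)\ge cn(h/\langle x\rangle)^{1+\nu}\quad(x\in\mathbb R),\qquad nhU_h(x)\ge-n^\varepsilon\quad(|x|\le n).\tag{9}$$

By Theorem 1(d), as $h\to0$,
$$M_{k,h}(v)=(1+o(1))Ah^\nu|v|^{-1-\nu}\quad\text{uniformly in }|v|\ge1.\tag{10}$$
So all terms of $V_h$ are nonnegative. Except with exponentially small probability, each of the intervals $\pm[k+2,k+3]$ contains $cn$ observations. For every $x$, all points of one of these intervals are at a distance between $k+2$ and $|x|+k+3$ from $x$. This proves the first bound in (9).

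For the second, let $M^\circ$ be obtained from $K_h1_{[-1,1]}$ by formula (3). The functions $M^\circ$ and $\tau M_{k,h}$ agree on $[-1,1]$, are $O(h^\nu)$ elsewhere, and vanish for $|v|>k+1$. Also $\int_{-1}^1K_h=1+O(h^\nu)$. Hence (4) and Condition A give
$$|EU_h-f|\le Ch^{2k}f^{1-\theta}.$$
Each summand $(\tau M_{k,h})(x-X_j)$ is at least $-m/h$ and has second moment at most $Cf(x)^{1-\theta}/h$. By Lemma 2, at a given $(x,h)$ and with probability at least $1-e^{-\ell}$,
$$U_h\ge f-Ch^{2k}f^{1-\theta}-C\sqrt{\frac{\ell f^{1-\theta}}{nh}}-\frac{m\ell}{nh}.$$
Take $\ell=15\log n$ and $\theta<\min(1/2,k\alpha,\varepsilon/2)$. If $f(x)\le n^{-2}$, then $f(x)^{1-\theta}\le1/n$, and the right-hand side is at least $-C\ell/(nh)$. Otherwise $f(x)^{1-\theta}\le n^{2\theta}f(x)$, so the second term is at most $f/2$ in absolute value. Minimising over the value of $f$ then gives the lower bound $-C\ell n^{2\theta}/(nh)$.

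In the stated range, $U_h(x)$ is Lipschitz in $(x,h)$ with constant $Cn^3$. A union bound over a grid of mesh $n^{-5}$, which has $O(n^{11})$ points, completes the proof of (9).

(b) By the Borel–Cantelli lemma, almost surely for all large $n$, (9) holds and $\max_{j\le n}|X_j|\le n^{1/p}$. For $|x|\le n^{1/p}+k+1$ we have
$$nhV_h(x)\ge cn^{1-(1+\nu)(\alpha'+1/p)},$$
which exceeds $n^\varepsilon$ if $\varepsilon$ is small. For larger $|x|$ we have $U_h(x)=0<V_h(x)$.

(c) Write $h=h_n$, and let $Z_n>Z_n'$ be the two largest of the $|X_j|$. The pair $n^{-1/\gamma}(Z_n,Z_n')$ converges in law to the two largest points of a Poisson process on $(0,\infty)$ with intensity $cx^{-1-\gamma}$ (Resnick 1987). Consequently $Z_n/(Z_n-Z_n')=O_P(1)$, and $\limsup_nP(|Z_n/y_n-1|\le\zeta)\to0$ as $\zeta\to0$. Moreover,
$$P(Z_n\le y_n)-\exp\{-nP(|X|>y_n)\}\to0.$$
It therefore suffices to prove the following for each $\zeta\in(0,1)$, outside an event of vanishing probability: the estimate is positive if $Z_n\le(1-\zeta)y_n$, and it takes a negative value if $Z_n\ge(1+\zeta)y_n$.

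Fix a small $\varepsilon>0$. With probability tending to one, (9) holds, $Z_n\ge n^{1/\gamma-\varepsilon}$, and all but $o(n)$ observations lie in $[-\log n,\log n]$. In addition, no two observations of modulus above $\frac12n^{1/\gamma-2\varepsilon}$ are within $2k+2$ of each other, because the expected number of such pairs is $O(n^{2-(1+2\gamma)(1/\gamma-2\varepsilon)})=o(1)$.

Suppose that $Z_n\le(1-\zeta)y_n$, and note that $y_n=o(n)$. For $|x|\le n^{-\varepsilon}y_n$, (9) gives
$$nh\hat f_{k,h}(x)\ge cn^{\varepsilon(1+\nu)}-n^\varepsilon>0.$$
For $n^{-\varepsilon}y_n<|x|\le Z_n+k+1$, at most one observation contributes to $U_h(x)$. So (10) gives
$$nh\hat f_{k,h}(x)\ge-m+(1-o(1))\,m\,(y_n/|x|)^{1+\nu}>0.$$
For larger $|x|$, again $U_h(x)=0<V_h(x)$.

Now suppose that $Z_n\ge(1+\zeta)y_n$. Let $Y$ be the observation of largest modulus, choose $t_0$ with $M_k(t_0)=-m$, and put $x=Y+ht_0$. The observations in $[-\log n,\log n]$ are at distance $(1+o(1))Z_n$ from $x$. The other $o(n)$ observations, apart from $Y$, are at distance at least $Z_n-Z_n'-h|t_0|$. By (10),
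$$nh\hat f_{k,h}(x)=-m+(1+o_P(1))\,m\,(y_n/Z_n)^{1+\nu},$$
which is negative outside an event of vanishing probability. ∎

If $2k<\nu<4k$ and $X$ has enough moments, the range in (b) can be chosen to contain all bandwidths of order $n^{-1/(4k+1)}$. The estimate is then eventually a density, and its IMSE is $O(n^{-4k/(4k+1)})$. Positivity also holds for any data-driven bandwidth confined to that range.

### 3.2. *All kernels: densities with polynomial tails*

We first record what accuracy alone implies about a kernel.

**Lemma 3.** *Let $0<\gamma\le\infty$, and let $L$ and $n$ be sufficiently large. Let $K$ be any kernel and put $\delta^2=\sup_{f\in\mathcal F_\gamma}\mathrm{IMSE}(K,f)$. For each $C^\infty$ function $\psi$ with compact support,*
$$\Big|\int K(t)\psi(t/b)\,dt-\psi(0)\Big|\le C_\psi\,\delta\,b^{-\beta}\qquad(0<b\le1).\tag{11}$$
*Moreover, $\delta\ge cn^{-\beta/(2\beta+d)}$ and $\|K\|_2^2\le Cn\delta^2$. The constants and thresholds do not depend on $K$.*

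*Proof.* For $u(x)=\phi(x)e^{i\xi\cdot x}$ we have
$$|\Delta_t^{2k}u|\le C\min\{1,(\langle\xi\rangle|t|)^{2k}\}\le C\langle\xi\rangle^\beta|t|^\beta.$$
So for large $L$ the class contains $\phi$ and all densities proportional to $\phi(x)\{1+\frac12\langle\xi\rangle^{-\beta}\cos(\xi\cdot x+\omega)\}$. Each of these has bias of $L_2$ norm at most $\delta$. By linearity, $\|K*u-u\|_2\le C\delta\langle\xi\rangle^\beta$.

Denote Fourier transforms by a tilde. Since $\tilde\phi\ge\cos1$ on $B_1$, Plancherel's theorem and the Cauchy–Schwarz inequality yield
$$\int_{|z-\xi|\le1}|1-\tilde K(z)|\,dz\le C\delta\langle\xi\rangle^\beta.$$
Also $|\tilde\psi(z)|\le C_\psi\langle z\rangle^{-\beta-d-1}$. By Fourier inversion and a covering of $\mathbb R^d$ by unit balls, the left-hand side of (11) is at most
$$C_\psi\,\delta\int\langle z\rangle^\beta b^d\langle bz\rangle^{-\beta-d-1}dz\le C_\psi\,\delta\,b^{-\beta}.$$

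The integrated variance at $\phi$ equals $(\|K\|_2^2-\|K*\phi\|_2^2)/n$. Hence $\|K\|_2^2\le C(n\delta^2+1)$. Now use (11) with $\psi=\phi/\phi(0)$ and $b=n^{-1/(2\beta+d)}$:
$$1\le C\delta b^{-\beta}+Cb^{d/2}\|K\|_2\le C\delta b^{-\beta}+Cb^{d/2}.$$
For large $n$ this gives $\delta\ge cb^\beta$. In particular $n\delta^2\ge c$, and the bound on $\|K\|_2$ follows. ∎

**Theorem 3.** *Let $d\ge1$, $2<\beta\le2k$ and $0<\gamma<\infty$, and let $L\ge L_0(d,k,\gamma)$. Put*
$$\kappa=\frac{2d(\beta-2)}{(4+d)(\beta+d)}.$$
*There is $n_0$ such that, uniformly in $n\ge n_0$ and $0\le\eta\le1/3$,*
$$\mathcal E_n(\eta,\gamma)\asymp\max\Big\{n^{-\frac{2\beta}{2\beta+d}},\ \ n^{-\frac4{4+d}}\min\Big(1,\frac{(n/\eta)^{d/\gamma}}n\Big)^{\kappa}\Big\}.\tag{12}$$
*For $\eta=0$ the minimum is read as one.*

*Proof.* Define
$$R=\min\{(n/\eta)^{1/\gamma},n^{1/d}\},\qquad g=\max\{n^{-1/(2\beta+d)},(R^d/n)^{1/(\beta+d)}\},$$
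$$\rho=\big(n^{-2}g^{d(\beta-2)}\big)^{1/(4+d)},\qquad h=(n\rho^2)^{-1/d}.$$
The right-hand side of (12) equals $\rho^2$. Furthermore,
$$\rho^2=\frac1{nh^d},\qquad\rho=h^2g^{\beta-2},\qquad n^{-1/(4+d)}\le h\le n^{-1/(2\beta+d)}\le g\le1.\tag{13}$$

*Upper bound.* If $R^d=n$, then $g=1$, and the nonnegative kernel $\phi_h$ has IMSE at most $C\rho^2$ by (6). We may therefore assume that $R=(n/\eta)^{1/\gamma}<n^{1/d}$. This implies $\gamma>d$ and $\eta>n^{1-\gamma/d}$.

Let $N$ be the kernel (5). By Lemma 1 and (13), its IMSE is at most $C\rho^2$. We bound the negative part of $\hat f_N$ and then add a tail that covers it.

Put $\ell=C_1\log n$ and $R_1=R\ell^{-1/d}$. Since $R\ge n^{1/\gamma}$, we have $R_1\ge1$ for large $n$. For suitable constants $C_1,C_2,r_0$, all large $n$ and all $f\in\mathcal F_\gamma$, each of the following events fails with probability at most $\eta/4$.

(i) All observations lie in $B_{C_2R}$. The failure probability is at most $Cn(C_2R)^{-\gamma}=CC_2^{-\gamma}\eta$.

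(ii) No two observations outside $B_{R_1}$ are within $2r$ of each other. The failure probability is at most
$$Cn^2\int_{|x|>R_1}w^2\le C\eta^2\ell^{1+2\gamma/d}R^{-d}.$$

(iii) At least half of the observations lie in $B_{r_0}$. Choose $r_0$ so that $P(|X|>r_0)\le1/4$ throughout the class. By Hoeffding's inequality, the failure probability is at most $e^{-n/8}$.

(iv) The inequality of Lemma 2, with $Z_j=N(x-X_j)$, holds at all points $x$ of an $n^{-3}$-net of $B_{R_1+r}$. The failure probability is at most $Cn^{4d-C_1}$.

Suppose that all four events occur. By (6), at the points of the net,
$$\hat f_N\ge f-C\rho w-C\rho\sqrt{\ell f}-C\rho h\sqrt{\ell w}-a\ell/n.\tag{14}$$
Since $\gamma>d$, we can fix $\theta\in(0,1)$ such that $v=w^{(1-\theta)/2}$ is integrable. Then
$$C\rho\sqrt{\ell f}-f\le C\min\big(\ell\rho^2,\rho\sqrt{\ell w}\big)\le C\ell\rho^{1+\theta}v.$$
Both $\ell\rho^\theta$ and $\ell h^2$ tend to zero. So (14) gives $\hat f_N\ge-C\rho v-a\ell/n$ on the net.

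Moving to the nearest point of the net changes $v$ by a bounded factor. It changes $\hat f_N$ by at most $Ch^{-d-1}n^{-3}\le Cn^{-2}\le a\ell/n$. For $|x|>R_1+r$, event (ii) implies that at most one observation contributes to $\hat f_N(x)$. For $|x|>C_2R+r$, none does. Hence $\hat f_N\ge-q$ on $\mathbb R^d$, where
$$q=C\rho v+\frac an\big(2\ell\,1_{B_{R_1+r}}+1_{B_{C_2R+r}}\big).$$

Define
$$Q(x)=C_3\Big[\rho v(x)+\frac an\big\{\ell\,v(x/R_1)+v(x/R)\big\}\Big],\qquad K=\frac{N+Q}{1+\int Q}.\tag{15}$$
For a large constant $C_3$, we have $Q(x-y)\ge3q(x)$ for all $x$ and all $y\in B_{r_0}$. By (iii), $n^{-1}\sum_jQ(x-X_j)\ge\frac32q(x)$. Thus $\hat f_K>0$ everywhere, and $\pi_n(K,f)\le\eta$.

Since $\ell R_1^d=R^d$ and $aR^d/n\le ag^{\beta+d}=C_0\rho$, both $\|Q\|_1$ and $\|Q\|_2$ are at most $C\rho$. For every sample,
$$\|\hat f_K-f\|_2\le\|\hat f_N-f\|_2+\|Q\|_2+\|Q\|_1\|f\|_2.$$
Therefore $\mathrm{IMSE}(K,f)\le C\rho^2$.

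*Lower bound.* We may assume $\eta>0$, since $\eta=0$ can be replaced by a small positive value that gives the same $R$. Let $K$ satisfy $\pi_n(K,f)\le\eta$ on $\mathcal F_\gamma$, and let $\delta$ be as in Lemma 3. We must show that $\delta\ge c\rho$. Lemma 3 settles the case $g=n^{-1/(2\beta+d)}$, so assume that $g^{\beta+d}=R^d/n$.

Put
$$D=\{t\in B_g:K(t)<0\},\qquad\mu=-\int_DK,\qquad G(z)=\int_DK(z+t)\,dt.$$
Then $G(0)=-\mu$ and $\|G\|_2\le|D|\,\|K\|_2$, where $|D|$ is the measure of $D$. For every sample and every $z$,
$$\sum_{j=1}^nG(z-X_j)=n\int_D\hat f_K(z+t)\,dt.\tag{16}$$
The main step is to prove that the negative mass $\mu$ is small:
$$\mu\le C\delta g^{-\beta}.\tag{17}$$

We contaminate $\phi$ with rare outliers. Let $e$ be a unit vector, and put
$$u(x)=\phi_R(x-4Re),\qquad p=6\eta/n,\qquad f_1=(1-p)\phi+pu.$$
The density $u$ is supported in $\{3R\le|x|\le5R\}$. It and its derivatives up to order $2k$ are bounded by $CR^{-d}$. Since $p\le6R^{-\gamma}$, we have $f_1\in\mathcal F_\gamma$ when $L\ge L_0$.

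Take independent variables $X_j^0\sim\phi$ and $Y_j\sim u$ for $j\le n$. Independently of these, let the random set $J$ contain each index independently with probability $p$. Put $X_j=Y_j$ for $j\in J$ and $X_j=X_j^0$ otherwise. Then $(X_j)$ is a sample from $f_1$.

Let $\hat f^0$ and $\hat f^1$ be the estimates computed from $(X_j^0)$ and $(X_j)$. Let $\Omega_0$ and $\Omega_1$ be the events that they are nonnegative almost everywhere, and put $\Omega=\Omega_0\cap\Omega_1\cap\{J\ne\emptyset\}$. As $J$ is independent of $\Omega_0$,
$$P(\Omega)\ge(1-\eta)(1-e^{-6\eta})-\eta\ge\eta/2.\tag{18}$$
The last inequality uses $\eta\le1/3$ and the bound $1-e^{-6\eta}\ge3(1-e^{-2})\eta$, which follows from concavity.

When $J\ne\emptyset$, let $i=\min J$. On $\Omega$, (16) gives $\sum_jG(Y_i-X_j)\ge0$, and the term with $j=i$ equals $-\mu$. Comparing this sum with $\sum_jG(Y_i-X_j^0)$, we find that on $\{J\ne\emptyset\}$
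$$\mu1_\Omega\le1_{\Omega_0}\,n\int_D\hat f^0(Y_i+t)\,dt+\sum_{j\in J}|G(Y_i-X_j^0)|+\sum_{j\in J\setminus\{i\}}|G(Y_i-Y_j)|.\tag{19}$$

We take expectations given $J$. The variable $Y_i$ is independent of $\hat f^0$ and has density at most $CR^{-d}$. Also $|Y_i+t|\ge2$ for $t\in D$. On $\Omega_0$ the function $\hat f^0$ is nonnegative, and because it integrates to one,
$$\int_{|x|>1}\hat f^0=\int_{B_1}(\phi-\hat f^0)\le C\|\hat f^0-\phi\|_2.$$
So the first term in (19) has conditional expectation at most $C|D|\,\delta\,n/R^d$. By the Cauchy–Schwarz inequality, Lemma 3 and $R^d\le n$, each remaining summand has conditional expectation at most
$$\|u\|_2\|G\|_2\le C|D|\,\delta\,(n/R^d)^{1/2}\le C|D|\,\delta\,n/R^d.$$
The expected size of $J$ is $6\eta$. Thus (18) and (19) give $\mu\eta/2\le C\eta|D|\,\delta\,n/R^d$. Since $|D|\le Cg^d$ and $n/R^d=g^{-\beta-d}$, this is (17).

It remains to show that so little negative mass cannot cancel the second moment of the positive part. Let $\psi=\phi/\phi(0)$ and $\sigma(t)=\max(K(t),0)\,\psi(t/g)$. Apply (11) with $b=g$ to $\psi(t)$ and to $|t|^2\psi(t)$. Together with (17), this gives
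$$\int\sigma\ge1-C\delta g^{-\beta},\qquad\int|t|^2\sigma(t)\,dt\le C\delta g^{2-\beta}.$$
If $\int\sigma<1/2$, then $\delta\ge cg^\beta\ge c\rho$ by (13).

Otherwise, take $b=c(n\delta^2)^{-1/d}$ with $c$ so small that $\int_{B_b}\sigma\le Cb^{d/2}\|K\|_2\le1/4$. Then $\sigma$ has mass at least $1/4$ outside $B_b$, so $b^2\le C\delta g^{2-\beta}$. This is equivalent to $\delta^{4+d}\ge cn^{-2}g^{d(\beta-2)}$, that is, $\delta\ge c\rho$. ∎

**Corollary.** *Under the assumptions of Theorem 3, consider sequences of kernels $K_n$ with $\sup_{f\in\mathcal F_\gamma}\pi_n(K_n,f)\to0$.*

*(a) Some such sequence has maximal IMSE $o(n^{-4/(4+d)})$ if and only if $\gamma>d$.*

*(b) Some such sequence has maximal IMSE $O(n^{-2\beta/(2\beta+d)})$ if and only if $\gamma>d(2+d/\beta)$.*

*Proof.* By (12), the first rate is attainable exactly when $(n/\eta_n)^{d/\gamma}=o(n)$ for some $\eta_n\to0$. The second is attainable exactly when $(n/\eta_n)^{d/\gamma}=O(n^{\beta/(2\beta+d)})$ for some $\eta_n\to0$. These requirements are equivalent to the stated inequalities. ∎

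### 3.3. *All kernels: densities with bounded support*

With bounded support there are no distant outliers, and $\eta$ can be much smaller. The obstruction now comes from quadratic zeros of $f$.

**Theorem 4.** *Let $d=1$, $2<\beta\le2k$ and $L\ge L_0(k)$. There is $n_0$ such that, uniformly in $n\ge n_0$ and $0\le\eta\le1/3$,*
$$\mathcal E_n(\eta,\infty)\asymp\max\Big\{n^{-\frac{2\beta}{2\beta+1}},\ \min\Big(n^{-4/5},\frac{\sqrt{\log(1/\eta)}}n\Big)\Big\}.\tag{20}$$
*Under the same constraint on the probability of negativity, the lower bound $c\min(n^{-4/5},\sqrt{\log(1/\eta)}/n)$ holds for every linear estimator $\hat f(x)=n^{-1}\sum_jW(x,X_j)$ with $W$ bounded and Borel.*

*Proof. Upper bound.* Put
$$\ell=\min\big\{n^{2/5},\max\big(n^{2/(2\beta+1)},\log(1/\eta)\big)\big\},\qquad h=\ell^{-1/2},\qquad\rho^2=\frac1{nh}.$$
The right-hand side of (20) equals $\rho^2$. If $\ell=n^{2/5}$, use the kernel $\phi_h$.

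Otherwise $e^{-\ell}\le\eta$. Take $N$ with $g=h$. Since $h^\beta\le\rho$ and the supports are bounded, its IMSE is at most $C\rho^2$. Apply Lemma 2, with $2\ell$ in place of $\ell$, on an $n^{-3}$-net of $B_{r+1}$. Except with probability $Cn^3e^{-2\ell}\le\eta$, we obtain on the net, as in (14),
$$\hat f_N\ge f-C\rho-C\rho\sqrt{\ell f}-C\ell\rho^2\ge-C\rho.$$
Here we used $h\sqrt\ell=1$ and $\ell\rho=\ell^{5/4}n^{-1/2}\le1$. The bound $-C\rho$ extends to $B_{r+1}$ by the gradient estimate in Lemma 1, and $\hat f_N$ vanishes elsewhere. Define $K$ as in (15), now with $Q(x)=C_3\rho\langle x\rangle^{-2}$. All observations lie in $B_1$, so for large $C_3$ we have $\hat f_K>0$ on this event. As before, the IMSE is at most $C\rho^2$.

*Lower bound.* By Lemma 3, it suffices to prove the assertion about linear estimators. We may assume $\eta>0$. Let $\delta^2$ be the maximal IMSE, which we may assume to be smaller than a fixed constant. Now write $\ell=\log(1/\eta)$.

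For $|z|\le1/2$, let $f_z$ be the density proportional to $(y-z)^2\phi(y)$. These densities and $\phi$ belong to $\mathcal F_\infty$ when $L\ge L_0$. For $i=0,1,2$, the function $y^i\phi(y)$ is a linear combination of $f_{-1/2},f_0,f_{1/2}$. Hence
$$e_i(x):=\int W(x,y)y^i\phi(y)\,dy-x^i\phi(x)\quad\text{satisfies}\quad\|e_i\|_2\le C\delta.$$
For $i=1$ the integral is the covariance of $W(x,X)$ and $X$ under $\phi$, so its $L_2$ norm is at most $\sqrt n\,\delta$. It follows that $n\delta^2\ge c$.

By Fubini's theorem, for almost every $x$ we have $P_{f_z}(\hat f(x)<0)\le\eta$ for all rational $z$ with $|z|\le1/2$. By continuity in total variation, this extends to all $|z|\le1/2$. By Markov's inequality, we can choose such an $x\in[-1/2,1/2]$ at which $|e_i(x)|\le C\delta$ for $i=0,1,2$ and $\mathrm{Var}_\phi\hat f(x)\le C\delta^2$. For $V(y)=W(x,y)$ this gives
$$\int V\phi\ge2c_1,\qquad\Big|\int Vf_x\Big|\le C\delta,\qquad\int V^2\phi\le Cn\delta^2,$$
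with a constant $c_1>0$. Take $b=c/(n\delta^2)$ with $c$ small. By the Cauchy–Schwarz inequality, $\int_{|y-x|>b}V\phi\ge c_1$.

For $0<\theta\le b^2/2$, let
$$\tau(y)=\theta\,(y-x)^{-2}\,1\{|y-x|>b\},$$
and let $f^*$ be the density proportional to $(1-\tau)f_x$. It need not belong to the class. Since $0\le\tau\le1/2$, the preceding bounds give
$$E_{f^*}\hat f(x)\le C\delta-c\theta,\qquad\mathrm{Var}_{f^*}\hat f(x)\le C\delta^2.\tag{21}$$
Moreover,
$$\chi^2:=\int\frac{(f^*-f_x)^2}{f_x}\le4\int\tau^2f_x\le\frac{C\theta^2}b.$$

We now use the standard $\chi^2$ change of measure (cf. Derumigny and Schmidt-Hieber 2023). By the Cauchy–Schwarz inequality,
$$P_{f^*}(\hat f(x)<0)^2\le\eta(1+\chi^2)^n\le\exp(-\ell+Cn\theta^2/b).$$
Take $\theta=\min(b^2/2,\,c\sqrt{\ell b/n})$ with $c$ so small that the right-hand side is at most $e^{-\ell/2}\le3^{-1/2}$. Then $P_{f^*}(\hat f(x)\ge0)>1/5$. Chebyshev's inequality and (21) force $\theta\le C\delta$.

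So either $b^2\le C\delta$ or $\ell b/n\le C\delta^2$. In the first case $\delta^2\ge cn^{-4/5}$. In the second, $\delta^2\ge c\sqrt\ell/n$. ∎

## 4. Examples

### 4.1. *A sixth order kernel*

Let $k=3$ and let $K$ be the Student density with seven degrees of freedom. Then
$$M_3(x)=\tfrac32K(x)-\tfrac3{10}K(x/2)+\tfrac1{30}K(x/3)$$
is a kernel of order six. Take $h_n\asymp n^{-1/13}$. By Theorem 2, for every finite normal mixture the IMSE is $O(n^{-12/13})$, and almost surely the estimate is a strictly positive density for all large $n$. This covers four of the five densities in the simulations of MM.

If $f$ is a Student density with $\gamma$ degrees of freedom, then Theorem 2(c) applies with $y_n\asymp n^{5/104}$. The probability that the estimate is a density tends to one for $\gamma>20.8$ and to zero for $\gamma<20.8$. The kernels (15), whose shape varies with $n$, attain the same IMSE rate with $\pi_n\to0$ as soon as $\gamma>13/6$.

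A Gaussian seed behaves differently. Let the data be normal, $k\ge2$, and $h_n\le n^{-\alpha}$ for some $\alpha>0$. With probability tending to one, the two largest observations are more than $1/\log n$ apart. At the bottom of a negative lobe of the largest one, the other observations then contribute $o(1)$ to $nh_n\hat f_{k,h_n}$. Hence $\pi_n\to1$. For normal data, the positivity that MM observed with this seed in their example cannot persist as $n$ grows.

### 4.2. *Optimal exponents*

For $d=1$, $\beta=4$ and fixed $\eta\in(0,1/3]$, Theorem 3 gives the following orders.

| Tail index | $\gamma\le1$ | $\gamma=3/2$ | $\gamma=2$ | $\gamma\ge9/4$ |
|---|---|---|---|---|
| $\mathcal E_n(\eta,\gamma)$ | $n^{-4/5}$ | $n^{-64/75}$ | $n^{-22/25}$ | $n^{-8/9}$ |

For bounded support, Theorem 4 shows that the rate $n^{-8/9}$ is compatible with $\pi_n\le\exp(-n^{2/9})$, and that the exponent $2/9$ cannot be increased.

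## 5. Summary

The usual conflict between bias reduction and nonnegativity comes from requiring the Rosenblatt–Parzen estimate to be nonnegative for every sample. Allowing a failure probability $\eta$, we found the exact order of the minimax IMSE over Lipschitz classes with polynomial tail bounds in all dimensions, and over univariate Lipschitz classes with bounded support. In the first case the limit is set by isolated extreme observations, and in the second by zeros of the density. Under Condition A and a moment assumption, the kernels of MM with suitable polynomial-tailed seeds combine their bias reduction with positivity in large samples.

The lower bounds concern nonrandom kernels and, in Theorem 4, linear estimators. They do not restrict nonlinear corrections. Sharp constants and the multivariate form of Theorem 4 remain open.
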